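# The Cost of the Dennis-Moré Condition for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dennis-Moré condition yields q-superlinear convergence of quasi-Newton methods for a regular generalized equation $f(x)+F(x)\ni 0$ even if the Jacobian of $f$ is merely continuous. We determine what it costs to enforce this condition. Consider problems in $\mathbb R^n$ in which $\nabla f$ is continuous and uniformly close to the identity and $F$ has a nonexpansive resolvent. Consider deterministic methods that evaluate $f$ once per iteration, reach $F$ only by solving affine subproblems, and choose their iterates among the solutions found. Some such method converges q-superlinearly on all these problems, from every starting point, if and only if $n$ subproblems per iteration are allowed. For $n\ge2$, every deterministic update whose matrices grow at most exponentially fails even for the minimization of a strongly convex $C^2$ function plus a convex one. For linear $f$ and a random convex term we also bound the speed of every algorithm, randomized or not, by the product of the errors of its matrices.

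**Key Words.** quasi-Newton method, generalized equation, q-superlinear convergence, Dennis-Moré condition, lower bounds

**AMS Subject Classification.** 49J53, 65K15, 65Y20, 90C53

&nbsp;

A quasi-Newton method for the generalized equation

$$(1)\qquad f(x)+F(x)\ni 0,$$

with $f:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\rightrightarrows\mathbb R^n$, keeps $F$ and replaces $f$ by an affine model:

$$(2)\qquad f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni 0,\qquad k=0,1,\dots$$

Given a solution $\bar x$, write $A=\nabla f(\bar x)$, $e_k=x_k-\bar x$, $s_k=x_{k+1}-x_k$ and $y_k=f(x_{k+1})-f(x_k)$. We use the Euclidean norm and the induced matrix norm, and $d(x,C)$ is the distance from $x$ to $C$. The sufficiency part of the theorem of Dennis and Moré [1] was extended to (2) by Dontchev [2, Theorem 3] as follows.

**Theorem 1 (Dennis-Moré, Dontchev).** *Let $f$ be differentiable on an open convex neighborhood $U$ of a solution $\bar x$ of (1), with $\nabla f$ continuous at $\bar x$. Let $H(x)=f(\bar x)+A(x-\bar x)+F(x)$ be strongly metrically subregular, in the sense that for some $\kappa>0$*

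$$(3)\qquad \|x-\bar x\|\le\kappa\, d(0,H(x))\quad\text{for all }x\in U.$$

*If a sequence in $U\setminus\{\bar x\}$ generated by (2) converges to $\bar x$ and*

$$(4)\qquad \lim_{k\to\infty}\frac{\|(B_k-A)s_k\|}{\|s_k\|}=0,$$

*then it converges q-superlinearly, that is, $\|e_{k+1}\|/\|e_k\|\to0$.*

The theorem asks only for continuity of the Jacobian, but the usual proofs that an update satisfies (4) ask for more. Hölder or Lipschitz continuity is assumed in [1, 3] for equations, and Lipschitz continuity in [4, 5] for generalized equations. For the BFGS update, the potential function of [6] allows a square-Dini condition, see [7]. All these results concern particular updates. They leave open whether some update, perhaps one using the entire history, is q-superlinear under the smoothness assumed in Theorem 1. We answer this question in the following framework.

**Definition (the class $\mathcal P(\varepsilon)$ and $m$-methods).** *For $\varepsilon\in(0,1)$, problem (1) belongs to $\mathcal P(\varepsilon)$ when $f$ is continuously differentiable with $\|\nabla f(x)-I\|\le\varepsilon$ for all $x$, and $(I+F)^{-1}$ is single-valued and nonexpansive on $\mathbb R^n$.*

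*In iteration $k$, an $m$-method evaluates $f$ at $x_k$ only. It then poses, one after another, at most $m$ subproblems*

$$(5)\qquad w+Bz+F(z)\ni0,$$

*receives a solution $z$ of each, and selects $x_{k+1}$ among the solutions received so far. All its choices, including those of $w$ and $B$, are arbitrary deterministic functions of $x_0$ and the information received. A run of the method is called superlinear when $x_k=\bar x$ for some $k$ or $x_k\to\bar x$ q-superlinearly.*

Every maximal monotone $F$ is allowed in $\mathcal P(\varepsilon)$. By the contraction principle, each problem in this class has a unique solution and is strongly regular there. Iteration (2), with any update built from past iterates and function values, is a $1$-method. Our main result is the following.

**Theorem 2 (exact cost).** *Let $0<\varepsilon\le1/21$ and $m\ge1$. There is an $m$-method whose runs are superlinear for all problems in $\mathcal P(\varepsilon)$ and all starting points if and only if $m\ge n$.*

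Thus for $n\ge2$ no update has this property. We derive Theorem 2 from an explicit method (Theorem 3) and a matching lower bound (Theorem 4). The mapping $F$ in that lower bound is not required to be monotone. For iteration (2) itself we obtain a convex minimization problem as a counterexample (Theorem 5). In both lower bounds the starting point can be arbitrarily close to the solution, but the problem depends on the method and on the prescribed distance. Finally, Theorem 6 shows that, for general convex terms, no acceleration scheme can make up for matrices that stay away from $A$.

We begin with the method. It applies the projected Broyden update of Gay and Schnabel [8] to at most $n$ old secant pairs. What is new is that trial solutions decide which pairs are used.

Fix a matrix $B_0$ and a number $\varepsilon>0$, and obtain $x_1$ from (2). In iteration $k\ge1$ set $B^0=B_0$, $L^0=\{0\}$ and $j=k-1$, and make the following passes $l=1,2,\dots$

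1. Let $q$ be the component of $s_j$ orthogonal to $L^{l-1}$. Set $L^l=L^{l-1}+\mathbb R q$ and
$$(6)\qquad B^l=B^{l-1}+\frac{(y_j-B^{l-1}s_j)q^T}{\|q\|^2}.$$
If $\|B^l-B_0\|>2\varepsilon$, reset $B^l=B^{l-1}$.
2. Find $z^l$ with $f(x_k)+B^l(z^l-x_k)+F(z^l)\ni0$. Stop if $z^l=x_k$. Otherwise let $r=d(z^l-x_k,L^l)/\|z^l-x_k\|$.
3. If $r>0$ and some $j<k$ satisfies $d(s_j,L^l)\ge r\|s_j\|/2$, start the next pass with the largest such $j$. Otherwise set $x_{k+1}=z^l$ and $B_k=B^l$.

Since $\dim L^l=l$, there are at most $n$ passes.

**Theorem 3 ($n$ subproblems suffice).** *Let $f$, $F$, $\bar x$, $U$ and $\kappa$ be as in Theorem 1, and let $\|\nabla f(x)-B_0\|\le\varepsilon\le1/(20\kappa)$ for $x\in U$. Suppose that $x_0\in U$ and that each subproblem of the above method is solved by a point of $U$. Then either $x_k=\bar x$ for some $k$, or (4) holds and $x_k\to\bar x$ q-superlinearly.*

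**Proof.** Suppose that no iterate equals $\bar x$, and put $R_k=f(x_k)-f(\bar x)-Ae_k$. Each matrix $B$ used in iteration $k$ satisfies $\|B-A\|\le3\varepsilon$, and the corresponding solution $z$ satisfies $-R_k-(B-A)(z-x_k)\in H(z)$. By (3),

$$(7)\qquad \|z-\bar x\|\le\kappa\|(B-A)(z-x_k)\|+\kappa\|R_k\|.$$

Since $\|R_k\|\le2\varepsilon\|e_k\|$, this gives

$$(8)\qquad \|z-\bar x\|\le\tfrac5{17}\|e_k\|.$$

Hence $z\ne x_k$ and $x_k\to\bar x$. By the continuity of $\nabla f$ at $\bar x$, we have $R_k=o(\|e_k\|)$ and $y_k-As_k=o(\|s_k\|)$.

By Theorem 1, it suffices to show that every infinite set of indices has an infinite subset $K$ along which (4) holds. Choose $K$ so that the number of passes is a constant $p$ and the following limits along $K$ exist for $l\le p$:

$$e=\lim\frac{e_k}{\|e_k\|},\qquad t^l=\lim\frac{z^l-x_k}{\|e_k\|},\qquad \bar B^l=\lim B^l .$$

We may also assume that the orthogonal projector onto $L^l$ converges to a projector $\Pi^l$. By (7) and (8), $t^l\neq0$ and $\|t^l+e\|\le\kappa\|(\bar B^l-A)t^l\|$.

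Call $l$ *good* if $\bar B^l=B_0+(A-B_0)\Pi^l$. Clearly $0$ is good. Suppose that $l-1$ is good, that the index $j$ used in pass $l$ tends to infinity along $K$, and that $\|q\|/\|s_j\|$ stays away from zero. Then

$$y_j-B^{l-1}s_j=(A-B_0)q+o(\|q\|),$$

so the matrix in (6) converges to $B_0+(A-B_0)\Pi^l$. This limit is within $\varepsilon$ of $B_0$. Hence no reset occurs for large $k$, and $l$ is good. In particular, $1$ is good.

Now let $l\ge1$ be good and let $L$ be the range of $\Pi^l$. Later passes do not change the matrix on $L^l$, so $\bar B^i=A$ on $L$ for $l\le i\le p$. For these $i$,

$$\|t^i+e\|\le\tfrac3{20}\,d(t^i,L)\le\tfrac3{20}\|t^i\|.$$

Comparing $d(t^i,L)$ with $d(e,L)$, and $\|t^i\|$ with $\|e\|=1$, we get

$$(9)\qquad \tfrac{17}{23}\,d(e,L)\le\frac{d(t^i,L)}{\|t^i\|}\le\tfrac{23}{17}\,d(e,L).$$

If $e\in L$, then $t^p\in L$ and $(\bar B^p-A)t^p=0$, which is (4) along $K$.

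If $e\notin L$, the number $r$ in pass $l$ tends to $\bar r=d(t^l,L)/\|t^l\|>0$. For $k\in K$, let $k'$ be the preceding element of $K$. Then $s_{k'}/\|s_{k'}\|\to t^p/\|t^p\|$. With $L^l$ the subspace from iteration $k$, (9) gives

$$\lim\frac{d(s_{k'},L^l)}{\|s_{k'}\|}=\frac{d(t^p,L)}{\|t^p\|}\ge\Big(\frac{17}{23}\Big)^2\bar r>\frac{\bar r}2 .$$

So $k'$ satisfies the test in step 3 for large $k$. Therefore pass $l+1$ takes place, with $j\ge k'\to\infty$ and $\|q\|/\|s_j\|\ge r/2$, and $l+1$ is good. As $L=\mathbb R^n$ when $l=n$, we eventually reach the case $e\in L$. ∎

We turn to the lower bound. The problem is built while the method runs, as with the resisting oracles of [9]. The difficulty is that $\nabla f$ must be continuous at $\bar x$, although our answers keep suggesting different values for it. We handle this with a device from computability theory, the leftmost path visited infinitely often in a priority tree, see [10].

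**Theorem 4 ($n-1$ subproblems do not suffice).** *Let $1\le m<n$, $\varepsilon\in(0,1)$ and $\rho_*>0$. For every $m$-method there are a problem in $\mathcal P(\varepsilon)$ with $\|\bar x\|\le\rho_*$ and a run on it from $x_0=0$ that is not superlinear. If the method only uses matrices of norm at most $M$, the problem can be chosen so that all its subproblems have unique solutions.*

**Proof.** By adding unused subproblems we may assume that exactly $m$ are posed in each iteration. Let $\delta=\varepsilon/(m+3)$. Fix $\lambda\in(0,1/3]$, with $3\lambda(1+M)<1$ if $M$ is given. Let $\chi$ be a $C^1$ function on $\mathbb R$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Denote coordinates by $x^{(i)}$ and the last unit vector by $a$. Our problems have the form

$$(10)\qquad f(x)=x-\gamma(x)a,\qquad F(x)=S^{-1}(x)-x,\qquad S(p)=P\big(\Phi(p^{(n)})\big).$$

Here $\gamma$ is a $C^1$ function with $\|\nabla\gamma\|\le\varepsilon$, the function $\Phi:\mathbb R\to\mathbb R$ is bounded and $\lambda$-Lipschitz, and $P:\mathbb R\to\mathbb R^n$ is a $3$-Lipschitz curve with $P(0)=0$ and $P^{(n)}(\xi)=\xi$. Since $(I+F)^{-1}=S$, such a problem is in $\mathcal P(\varepsilon)$.

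Subproblem (5) reads $z=S(z-Bz-w)$. The right side is a contraction when $\|B\|\le M$, which proves the last assertion. In general, let $T(z)=(z-Bz-w)^{(n)}$. The solutions of (5) are the points $P(\Phi(t))$ for which $t$ is a root of

$$(11)\qquad t=T\big(P(\Phi(t))\big).$$

A root exists because the right side is bounded and continuous. All iterates lie on the curve $P$, so the method sees $\gamma$ only through $V=\gamma\circ P$. We construct $P$, $V$ and $\Phi$, and define $\gamma$ at the end.

At every moment there is a number $b\ge0$, the *front*, with three properties:

- $0\le\Phi\le b$;
- $V$ and $P^{(1)},\dots,P^{(n-1)}$ are constant on $[b,\infty)$;
- $\Phi=b$ in a neighborhood of $\tau:=V(b)$.

The function $V$ will always be $C^1$ with $|V'|\le3\delta$. So the choice $\gamma(x)=V(x^{(n)})$ gives a *provisional problem* in $\mathcal P(\varepsilon)$, whose solution is $P(b)$. An interval is *free* if $\Phi=b$ on it and it contains no root used in an answer so far. Initially $b=0$, $P(\xi)=\xi a$ and $V=\Phi=0$.

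*Extensions.* Let $[\tau-\rho,\tau+\rho]$ be free, and let $i\le m$, $\sigma\in\{0,1\}$ and $|\theta|\le1$. Put $\ell=\lambda\rho/2$. The extension with radius $\rho$ and data $(i,\sigma,\theta)$ adds

$$\theta\ell\,\chi\Big(\frac{\xi-b}{\ell}\Big)\ \text{ to }P^{(i)}(\xi),\qquad \delta\sigma\theta\ell\,\chi\Big(\frac{\xi-b}{\ell}\Big)\ \text{ to }V(\xi),$$

and adds $\min\{\ell,\lambda(\rho-|t-\tau|)_+\}$ to $\Phi(t)$. The new front is $b+\ell$, the new value of $\tau$ is $\tau'=\tau+\delta\sigma\theta\ell$, and $[\tau'-\rho/4,\tau'+\rho/4]$ is free. The Lipschitz bounds on $P$ and $\Phi$ are preserved. Earlier answers and function values remain valid, because $P$ and $V$ change only beyond $b$, and $\Phi$ changes only on a free interval.

*Attacks.* An attack occupies one iteration $k$. It requires a number $\rho_0>0$ such that

$$(12)\qquad [\tau-\rho_0,\tau+\rho_0]\ \text{is free}\quad\text{and}\quad b-x_k^{(n)}\le\rho_0 .$$

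The first attack has $k=0$ and $\rho_0=\rho_*/3$. Each attack produces a word $(\sigma_1,\dots,\sigma_m)\in\{0,1\}^m$ as follows.

When the $i$th subproblem is posed, the interval of radius $\rho_{i-1}$ around $\tau$ is free. Let $\beta$ be the coefficient of $z^{(i)}$ in $T(z)$, and choose $\sigma_i$ with $|\beta-\delta\sigma_i|\ge\delta/2$. Let $N_i$ be the number of earlier attacks whose first $i$ letters are lexicographically smaller than $(\sigma_1,\dots,\sigma_i)$, and put $\theta_i=1/(1+N_i)$.

For the two extensions with radius $\rho_{i-1}$ and data $(i,\sigma_i,\pm\theta_i)$, the values of $T(P(b+\ell))-\tau'$ differ by $2\theta_i\ell|\beta-\delta\sigma_i|\ge\delta\theta_i\ell$. We perform one for which this value has modulus at least $\delta\theta_i\ell/2$, and set

$$(13)\qquad \rho_i=\delta\theta_i\ell/4=\delta\lambda\theta_i\rho_{i-1}/8 .$$

On $[\tau'-\rho_i,\tau'+\rho_i]$ the right side of (11) equals $T(P(b+\ell))$, so this interval contains no root. We answer using any root, and the interval stays free.

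After the $m$th answer we close the attack by an extension with radius $\rho_m$ and $\theta=0$. The front then exceeds the last coordinate of every answer, and hence of $x_{k+1}$, by at least $\lambda\rho_m/2$.

*Waiting.* After the $\nu$th attack, let the method continue on the provisional problem. If this run is not superlinear, we stop and use that problem. Otherwise put $d_k=b-x_k^{(n)}$, so that $d_k\le\|x_k-P(b)\|\le3d_k$. We claim that there are a later index $k$, a number $\Delta$ and an arbitrarily small $\rho_0>0$ such that:

- $d_k\le\rho_0$ and $D:=\min_{j<k}d_j-d_k>0$;
- $2|\Delta|\le2^{-\nu}\delta D$;
- the closed interval of radius $\rho_0$ around $\tau+\Delta$ is free just before $f(x_k)$ is evaluated.

If some $d_k$ vanishes, take the first such $k$. The claim then holds because only finitely many roots have been used.

Otherwise $d_{k+1}/d_k\to0$. For each $k$ consider the $m+1$ intervals of radius $d_k$ with centers $\tau+(3i+2)d_k$, $i=0,\dots,m$. For $k_0$ large, all these intervals with $k\ge k_0$ are pairwise disjoint, and $\Phi=b$ on them. Suppose that, for every $k\ge k_0$, none of the intervals belonging to $k$ is free at the start of iteration $k$. Only $mk$ answers precede that iteration, so $(m+1)(k-k_0)\le mk$ for all $k\ge k_0$, which is false. Hence one of them is free for infinitely many $k$. For these $k$ we have $\rho_0=d_k\to0$ and $|\Delta|\le(3m+2)d_k=o(D)$. The claim follows.

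We interrupt the run just before $f(x_k)$ is evaluated, and add

$$(14)\qquad \Delta\,\chi\Big(\frac{\xi-x_k^{(n)}+D}{D}\Big)$$

to $V(\xi)$. This term vanishes at all earlier iterates, has derivative at most $2^{-\nu}\delta$ in modulus, and replaces $\tau$ by $\tau+\Delta$. Now (12) holds, and the next attack begins. The extensions contribute at most $2\delta$ to $|V'|$, on nonoverlapping intervals, so $|V'|\le3\delta$ throughout.

We always take the new $\rho_0$ to be at most a quarter of the radius of the preceding extension. By (13), successive radii then decrease by a factor of at least four. So the front advances by at most $\rho_0$ in total after the start of any attack. In particular, $\|\bar x\|\le\rho_*$ whether or not the construction stops.

*The limit problem.* Suppose that there are infinitely many attacks. Then $P$, $V$ and $\Phi$ converge uniformly, the front increases to a limit $\bar b$, and $\Phi(V(\bar b))=\bar b$.

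Let $\sigma^*$ be the lexicographically least word that is produced infinitely often. Only a finite number $N^*$ of attacks produce a smaller word. If an attack produces $\sigma^*$, then $N_i\le N^*$ for all $i$. If it produces a larger word $\sigma$ and $\sigma_i\ne\sigma_i^*$, then $N_i$ counts every earlier occurrence of $\sigma^*$. Therefore, along the sequence of attacks,

$$(15)\qquad \theta_i|\sigma_i-\sigma_i^*|\to0\quad\text{for }i=1,\dots,m.$$

Define

$$\psi=V-\delta\sum_{i=1}^m\sigma_i^*P^{(i)},\qquad \gamma(x)=\delta\sum_{i=1}^m\sigma_i^*x^{(i)}+\psi(x^{(n)}).$$

Then $\gamma\circ P=V$. The function $\psi$ is the sum of the terms (14) and of the terms $\pm\delta(\sigma_i-\sigma_i^*)\theta_i\ell\,\chi((\xi-b)/\ell)$. The derivatives of the former have summable bounds. The derivatives of the latter have nonoverlapping supports and tend uniformly to zero by (15). Hence $\psi$ is $C^1$ with $|\psi'|\le3\delta$, and $\|\nabla\gamma\|\le\varepsilon$.

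Thus (10) is a problem in $\mathcal P(\varepsilon)$ with solution $\bar x=P(\bar b)$, and our sequence is a run on it. No iterate equals $\bar x$, since $x_k^{(n)}<\bar b$. If iteration $k$ is an attack, then $\|e_k\|\le3(\bar b-x_k^{(n)})\le6\rho_0$ and $\|e_{k+1}\|\ge\lambda\rho_m/2$. For the infinitely many attacks that produce $\sigma^*$, (13) yields

$$\frac{\|e_{k+1}\|}{\|e_k\|}\ge\frac\lambda{12}\Big(\frac{\delta\lambda}{8(1+N^*)}\Big)^m .$$

So the run is not superlinear. ∎

**Proof of Theorem 2.** For $m<n$, apply Theorem 4. For $m\ge n$, use the method of Theorem 3 with $B_0=I$ and $U=\mathbb R^n$. Its subproblems have unique solutions by the contraction principle. If $v\in H(x)$, nonexpansiveness of $(I+F)^{-1}$ gives $\|x-\bar x\|\le\|v\|+\varepsilon\|x-\bar x\|$. So (3) holds with $\kappa=1/(1-\varepsilon)$, and $\kappa\varepsilon\le1/20$. ∎

The construction in Theorem 4 uses only $m+1$ coordinates. It therefore shows that in an infinite-dimensional Hilbert space no fixed number of subproblems per iteration suffices, even if the derivative of $f$ differs everywhere from the identity by a small operator of rank at most one.

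Next we consider the problem

$$(16)\qquad \text{minimize } g(x)+h(x)\ \text{ over }x\in\mathbb R^n,$$

with $g$ smooth and $h$ convex. For $f=\nabla g$ and $F=\partial h$, iteration (2) is the proximal quasi-Newton method with unit steps, see [11]. As in the counterexamples for BFGS in [12, 13], we first construct the iterates and then interpolate. Here, however, the update is arbitrary.

**Theorem 5 (no update for convex minimization).** *Let $n\ge2$, $\varepsilon\in(0,1)$ and $\rho_*>0$. Let $B_k$ be any deterministic function of $(x_j,g(x_j),\nabla g(x_j))_{j\le k}$. Then there are a $C^2$ function $g$ with $\|\nabla^2g-I\|\le\varepsilon$ on $\mathbb R^n$, a convex Lipschitz function $h$, and a sequence generated by (2) from $x_0=0$ with the following properties. It converges to the solution $\bar x$ of (16), with $\|\bar x\|\le\rho_*$ and $x_k\neq\bar x$ for all $k$. Condition (4) fails. The convergence is not q-superlinear unless $\|B_k\|^{1/k}\to\infty$.*

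**Proof.** Fix orthonormal vectors $a,b$ and a number $\delta\in(0,1/10]$, and let $A'=I+\delta bb^T$ and $c=1/100$. We define points $x_k$, reported values $g_k$, reported gradients $G_k$ and nonzero residuals $w_k$. We start from $g_0=0$, $G_0=0$ and $w_0=a$.

Once $B_k$ is known, call $k$ *far* if $\|B_k-I\|\ge\delta/2$. Call $k\ge1$ *quiet* if neither $k-1$ nor $k$ is far.

- If $k$ is quiet, put $A_k=A'$, $b_k=\pm b$ and $\theta_k=1/(1+N)$, where $N$ is the number of far indices below $k$.
- Otherwise put $A_k=I$ and $\theta_k=1$, and let $b_k$ be a unit vector at which $B_k-I$ attains its norm.

If $k$ is far or quiet, then $\|(B_k-A_k)b_k\|\ge\delta/2$. Choose $a_k=\pm a$ and the sign of $b_k$ so that $\langle w_k,a_k\rangle\le0$ and $\langle w_k,b_k\rangle\le0$. Of the two vectors

$$a_k-\frac{\theta_k}4\frac{w_k}{\|w_k\|}\qquad\text{and}\qquad a_k-\frac{\theta_k}4\frac{w_k}{\|w_k\|}+\frac{\theta_k}4b_k,$$

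let $d_k$ be one whose image under $B_k-A_k$ has the larger norm. Then $1/2\le\|d_k\|\le3/2$ and $\langle w_k,d_k\rangle\le-\theta_k\|w_k\|/4$.

Put $v_k=A_kd_k$. If this equals $B_kd_k$, add to it a vector of length $\delta/(k+1)$. Then $\|v_k\|\le2$ and $\beta_k:=\|v_k-B_kd_k\|>0$. We have $\beta_k\le1$ if $k$ is not far, and

$$(17)\qquad \beta_k=\|(B_k-A_k)d_k\|\ge\delta\theta_k/16\quad\text{if $k$ is far or quiet.}$$

With $\theta_{-1}=1$ and $t_{-1}=\rho_*$, define

$$(18)\qquad t_k=c\min\Big\{\theta_{k-1}t_{k-1},\ \frac{\theta_k\|w_k\|}{1+\beta_k}\Big\},$$

$$x_{k+1}=x_k+t_kd_k,\qquad G_{k+1}=G_k+t_kv_k,$$

$$w_{k+1}=t_k(v_k-B_kd_k),\qquad g_{k+1}=g_k+\tfrac12\langle G_k+G_{k+1},s_k\rangle .$$

Then $t_{k+1}\le c\theta_kt_k$ and $\|w_{k+1}\|\le c\theta_k\|w_k\|$. Hence $x_k$, $G_k$ and $g_k$ have limits $\bar x$, $\bar G$ and $\bar g$, and for $j>k$

$$(19)\qquad \|x_j-x_{k+1}\|\le2c\theta_kt_k,\qquad t_k/3\le\|x_j-x_k\|\le2t_k .$$

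In particular $t_k/3\le\|e_k\|\le2t_k$ and $\|\bar x\|\le\rho_*$. Also $\|\bar G-G_k\|\le3t_k\le3c\theta_k\|w_k\|$.

*The function $h$.* Put $\mu_k=\theta_kt_k\|w_k\|/8$ and

$$\ell_k(x)=\mu_k+\langle w_k+\bar G-G_k,\,x-x_k\rangle .$$

For $j>k$, (19) gives

$$\ell_k(x_j)\le\mu_k+(-\tfrac14+8c)\theta_kt_k\|w_k\|\le0<\mu_j .$$

For $j<k$, we have $\ell_k(x_j)\le3t_j\|w_k\|\le3c\theta_jt_j\|w_j\|\le\mu_j$. So the supremum in

$$h(x)=\sup_k\ell_k(x)-\langle\bar G,x\rangle$$

is attained at $x_j$ by $k=j$. Thus $h$ is convex and Lipschitz, and $w_j-G_j\in\partial h(x_j)$. Since $w_{k+1}-G_{k+1}=-G_k-B_ks_k$, relation (2) holds. In the limit, $-\bar G\in\partial h(\bar x)$.

*The function $g$.* Let $A=I$ if infinitely many indices are far, and $A=A'$ otherwise. In the first case, quiet indices satisfy $\|(A_k-A)d_k\|\le\delta\theta_k/2$, which tends to zero along them. In the second case, all large indices are quiet. In both cases

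$$\delta_k:=\sup_{j\ge k}\|v_j-Ad_j\|\le3\delta\quad\text{and}\quad\delta_k\to0 .$$

Let $Q$ be the quadratic function with Hessian $A$, $Q(\bar x)=\bar g$ and $\nabla Q(\bar x)=\bar G$. The discrepancies $\xi_k=G_k-\nabla Q(x_k)$ and $\zeta_k=g_k-Q(x_k)$ tend to zero, and

$$\xi_{k+1}-\xi_k=t_k(v_k-Ad_k),\qquad \zeta_{k+1}-\zeta_k=\tfrac12\langle\xi_k+\xi_{k+1},s_k\rangle .$$

Summation gives $\|\xi_k\|\le2\delta_kt_k$ and $|\zeta_k|\le4\delta_kt_k^2$. Take a smooth function $\varphi$ that equals $1$ near the origin and vanishes outside the ball of radius $1/10$, and set

$$g(x)=Q(x)+\sum_k\varphi\Big(\frac{x-x_k}{t_k}\Big)\big(\zeta_k+\langle\xi_k,x-x_k\rangle\big).$$

By (19), the terms have disjoint supports, which do not contain $\bar x$. The $k$th term has $C^2$ norm at most $C\delta_k$, where $C$ depends only on $\varphi$. So $g$ is $C^2$, has the reported values and gradients, and satisfies $\nabla g(\bar x)=\bar G$ and $\nabla^2g(\bar x)=A$. If $\delta$ was chosen with $(1+3C)\delta\le\varepsilon$, then $\|\nabla^2g-I\|\le\varepsilon$, and $\bar x$ solves (16).

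*The rate.* By (18),

$$\frac{t_{k+1}}{t_k}=c\min\Big\{\theta_k,\ \frac{\theta_{k+1}\beta_k}{1+\beta_{k+1}}\Big\}.$$

If only finitely many indices are far, then $\theta_k$ is eventually constant. By (17), condition (4) fails and $t_{k+1}/t_k$ stays away from zero.

Suppose that infinitely many indices are far. For these indices $\theta_k=\theta_{k+1}=1$ and $\beta_k\ge\delta/16$, so (4) fails again. If the convergence is q-superlinear, then $\beta_k/(1+\beta_{k+1})\to0$ along the far indices. Hence $\beta_{k+1}>1$ for every large far $k$, and $k+1$ is far too. Thus all large indices are far and $\beta_{k+1}/\beta_k\to\infty$, which forces $\|B_k\|^{1/k}\to\infty$. ∎

For such $g$, the Broyden and PSB updates satisfy $\|B_{k+1}\|\le C(1+\|B_k\|)$, and so do the DFP and BFGS updates started from a positive definite matrix. Theorem 5 therefore gives a sequence that is not q-superlinear for each of them. Matrices with $\|B_k\|^{1/k}\to\infty$ occur in the example of [2] showing that (4) is not necessary.

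The obstruction in Theorems 4 and 5 is that the modulus of continuity of $\nabla f$ is unknown. Any single modulus, however poor, can be handled by the usual least-change argument.

**Proposition (one subproblem for a known modulus).** *Under the assumptions on the problem in Theorem 3, let $\|\nabla f(x)-A\|\le\omega(\|x-\bar x\|)$ on $U$, where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$. Let $B_{k+1}$ be the projection of $B_k$, in the Frobenius norm, onto*

$$\{B:\ \|B-B_0\|\le\varepsilon,\ \ \|y_k-Bs_k\|\le\omega(2\|s_k\|)\|s_k\|\}.$$

*Then every sequence in $U\setminus\{\bar x\}$ generated by (2) converges q-superlinearly to $\bar x$.*

**Proof.** Estimate (8) applies, so $x_k\to\bar x$ and $\|e_{k+1}\|\le\|e_k\|\le2\|s_k\|$. Hence the displayed closed convex set contains $A$, and

$$\|B_{k+1}-A\|_F^2\le\|B_k-A\|_F^2-\|B_{k+1}-B_k\|_F^2 .$$

Thus $B_{k+1}-B_k\to0$. The quotient in (4) is at most $\|B_{k+1}-B_k\|+2\omega(2\|s_k\|)$, and Theorem 1 applies. ∎

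For smooth equations, Newton-Krylov methods converge fast without forming an approximation of $A$. One might hope to do the same for (1), by combining simple matrices with extrapolation or randomization. Our last theorem excludes this for general convex $h$, even when $f(x)=Ax$ is known exactly.

By an *algorithm* we now mean any measurable, possibly randomized, procedure that learns about $h$ from queries of two kinds:

- a pair $(w,B)$, which returns all solutions of (5) with $F=\partial h$, together with the germ of $h$ at each of them;
- a point, which returns the germ of $h$ there.

After $k$ queries it outputs an arbitrary point $x_k$. Put $\eta_j=\min\{1,\|B-A\|\}$ if the $j$th query is $(w,B)$, and $\eta_j=1$ if it is a point. The proof uses nested random choices of the kind familiar from [9]. Its new feature is the dependence of the bound on the matrices.

**Theorem 6 (a converse for all algorithms).** *Let $\|A\|\le1$. There is a random convex function $h$ such that $x\mapsto Ax+\nabla h(x)$ is $5$-Lipschitz and strongly monotone with modulus $1$, and its zero $\bar x$ has the following property. For every algorithm, almost surely,*

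$$(20)\qquad \|x_k-\bar x\|\ge c^k\eta_1\cdots\eta_k\quad\text{for all large }k,$$

*where $c>0$ depends only on $n$.*

**Proof.** Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on the unit ball. With $\mu\in(0,1/8]$, put $r_j=4^{-j}$, $u_0=0$ and $u_{j+1}=u_j+\mu r_j\xi_j$. Let $K_j$ be the closed ball with center $u_j$ and radius $r_j$. Take a smooth function $\varphi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$, and set

$$h(x)=\tfrac32\|x\|^2-\sum_{j\ge0}\varphi\Big(\frac{x-u_j}{r_j}\Big)\big\langle(3I+A)(u_{j+1}-u_j),\,x-u_j\big\rangle .$$

The series converges in $C^1$. The Hessian of its $j$th term is $O(\mu)$ and vanishes outside $K_j\setminus K_{j+1}$. Let $h_N$ be obtained by keeping the terms with $j<N$. We fix $\mu$ so small that $2I\preceq\nabla^2h_N\preceq4I$ for all $N$. This gives convexity and the two stated constants. Since $Au_N+\nabla h_N(u_N)=0$, we have $\bar x=\lim u_N$, and this point lies in every $K_N$.

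Let $\mathcal F_N$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{N-1}$ and the random seed of the algorithm. It determines $h$ outside $K_N$. Given $\mathcal F_N$, the component of $\bar x$ along any unit vector has a density bounded by $C/r_N$, because $\bar x$ contains the independent summand $\mu r_N\xi_N$. Here and below, constants depend only on $n$.

We may assume that no query has $B=A$, since (20) is trivial after such a query. For a query $(w,B)$ put $E=B-A$. If it has a solution $z\in K_N$, then $\|w+Ez\|=\|Az+\nabla h(z)\|\le10r_N$, and so

$$(21)\qquad \|w+Eu_N\|\le(10+\|E\|)r_N .$$

For a query at a point $z$, put $E=I$ and $w=-z$. Again $z\in K_N$ implies (21).

Let $N_0=0$, and let $N_k$ be the least $N\ge N_{k-1}$ at which (21) fails for the $k$th query. By induction, $N_k$ is a stopping time and the first $k$ answers are determined by $\mathcal F_{N_k}$. If $N_k>N\ge N_{k-1}$, then $\|w+E\bar x\|\le(10+2\|E\|)r_N$. This confines the component of $\bar x$ along a leading right singular vector of $E$ to an interval of length at most $24r_N/\eta_k$. Consequently $N_k$ is finite almost surely, and

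$$\mathbb P\big(r_{N_k}<t\,\eta_kr_{N_{k-1}}\mid\mathcal F_{N_{k-1}}\big)\le96Ct\quad\text{for }0<t<1 .$$

Similarly, $\mathbb P(\|x_k-\bar x\|<t\,r_{N_k}\mid\mathcal F_{N_k})\le2Ct$. So the corresponding conditional expectations of $(\eta_kr_{N_{k-1}}/r_{N_k})^{1/2}$ and $(r_{N_k}/\|x_k-\bar x\|)^{1/2}$ are bounded by a constant $C_1$. Multiplying, we obtain

$$\mathbb E\Big[\Big(\frac{\eta_1\cdots\eta_k}{\|x_k-\bar x\|}\Big)^{1/2}\Big]\le C_1^{k+1}.$$

Markov's inequality and the Borel-Cantelli lemma give (20) with $c=1/(4C_1^2)$. ∎

On these problems, iteration (2) satisfies $\|e_{k+1}\|\le2\|B_k-A\|\,\|e_k\|$ whenever $\|B_k-A\|\le1/2$. So (20) is sharp up to a constant factor per query.

If all matrices of an algorithm lie in a closed set that does not contain $A$, then (20) shows that its convergence is at best linear. The matrices $\gamma I+R$ with $\operatorname{rank}R\le n-2$ form such a set whenever $A$ has distinct eigenvalues. This covers proximal limited-memory BFGS with a scalar initial matrix and at most $(n-2)/2$ pairs, combined with any acceleration. Likewise, the closure of a semialgebraic family of matrices of dimension less than $n(n+1)/2$ misses an open dense set of positive definite Hessians.

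Two questions remain. We have not constructed a single problem for which the bad starting points of Theorems 4 and 5 accumulate at the solution. Also, for $F=\partial h$ the lower bound of Theorem 5 covers only iteration (2). We conjecture that $n$ subproblems per iteration are still necessary when $F$ is the subdifferential of a convex function and the matrices are uniformly bounded.

**References**

[1] J. E. Dennis, Jr. and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

[2] A. L. Dontchev, Generalizations of the Dennis-Moré theorem, *SIAM J. Optim.* 22 (2012), 821–830.

[3] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973), 223–245.

[4] N. H. Josephy, *Quasi-Newton Methods for Generalized Equations*, Technical Summary Report, Mathematics Research Center, University of Wisconsin, Madison, 1979.

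[5] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev and M. López, Local convergence of quasi-Newton methods under metric regularity, *Comput. Optim. Appl.* 58 (2014), 225–247.

[6] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989), 727–739.

[7] Nguyen Thai An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.

[8] D. M. Gay and R. B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in *Nonlinear Programming 3*, Academic Press, 1978, 245–281.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[11] J. D. Lee, Y. Sun and M. A. Saunders, Proximal Newton-type methods for minimizing composite functions, *SIAM J. Optim.* 24 (2014), 1420–1443.

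[12] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002), 693–701.

[13] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.
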